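# Which Class Should Be First Class? Ordering Unequal Service Classes in Paris Metro Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Paris Metro Pricing (PMP) sells isolated classes of one service at different prices. When the classes have fixed, unequal capacities, a monopoly provider must also decide which class receives which price rank. We study this choice for congestion functions $K_0+Q^d h(C)$ with no cap on the load $Q$, and show that one function $\Psi$ of the user distribution governs the shape of the best order. For social welfare with congestion $Q/C$, it is $\Psi=\theta^{3/2}f(\theta)$, where $f$ is the density of the users' sensitivity $\theta$. For profit, the virtual sensitivity, assumed increasing, takes the place of $\theta$.

If $\Psi$ increases, then making larger classes more expensive is the best of all orders, and its reverse is the worst. If $\Psi$ decreases, the opposite holds. More generally, if $\Psi$ is constant on no interval, the capacities in an optimal order can rise and fall only in patterns in which $\Psi$ does. For smooth $\Psi$, every such pattern occurs. For M/G/1 latency, the largest class is the optimal premium class for all regular distributions exactly when the squared coefficient of variation of service time is at most one.

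## 1 Introduction

Service classes often come in sizes that the provider cannot choose, such as spectrum bands, server pools or links already in the ground. PMP turns such resources into a product line using prices alone, because a more expensive class attracts fewer users per unit of capacity. Nothing in this mechanism says which resource should be the expensive one.

Chau, Wang and Chiu [5] extended the analysis of PMP to classes of unequal capacity and gave conditions under which unequal prices improve on equal prices. Their numerical study has capacities $0.3$ and $0.7$, with the higher price on the smaller class, as on a train. But prices can be made unequal in $m!$ different orders. We ask *which of these orders is best*.

Small price adjustments cannot find the answer. For the congestion functions of our main results, every order contains a local optimum. We therefore compare orders directly, by an exchange that moves the boundary between two classes a finite distance.

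The resulting rule is simple: **capacity should follow $\Psi$**. For uniformly distributed users, first class should be the largest class, and the customary arrangement is the worst one, for both profit and welfare. For welfare under truncated exponential, gamma or lognormal distributions, capacities first rise and then fall with price. For certain Pareto distributions, the monopolist's best order is the social planner's worst.

**Outline:** Sec. 2 reviews related work. Sec. 3 gives the model and a numerical example. Sec. 4 contains the main results, and Sec. 5 treats latency-sensitive services. All proofs of lemmas and theorems are in the Appendix.

## 2 Background and Related Work

PMP was proposed by Odlyzko [9]. Chander and Leruth [4] studied a monopolist with classes of equal capacity, and Gibbens, Mason and Steinberg [7] studied competition. Zou et al. [10] found the optimal menu when capacity can be divided freely. With equal or freely chosen capacities, no ordering question arises.

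For unequal parallel queues, Bodas, Ganesh and Manjunath [3] showed that optimal routing sends more sensitive users to queues with smaller delay. This sorts queues by an endogenous quantity, and does not identify the physical queue that should have the smallest delay. For processor-sharing servers, Altman, Ayesta and Prabhu [1] showed that the faster servers take the more sensitive users. The M/M/1 welfare case of Theorem 5.1 is essentially their result.

The closest questions arise in dispatching jobs by size. Feng, Misra and Rubenstein [6] considered how to map size intervals to servers of different speeds. Bachmat and Sarfati [2] developed a duality for such policies and studied the order of unequal servers for bounded Pareto sizes, as the range of sizes tends to infinity. Our results concern a different objective and hold without a limit, for general distributions and any number of classes. We know of no earlier criterion of this kind.

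Our proofs adapt three existing ideas. The reflection in Lemma A.2 is akin to the duality of [2]. Comparing a curve with a three-parameter family of arcs follows the classical treatment of curves of monotone curvature by circles. Counting oscillations by inserting nodes follows Lane and Riesenfeld [8].

## 3 Model and Notations

### 3.1 Utility and Service Classes

As in [5], there is a unit mass of users, and $m$ classes have fixed positive capacities summing to one. A user of type $\theta$ obtains
$$V-p_i-\theta K(Q_i,c_i)$$
from a class with price $p_i\in[0,V]$, volume $Q_i$ and capacity $c_i$. She joins a best class, or opts out and obtains zero.

Types have distribution $F$ on $[\underline\theta,\bar\theta]\subset[0,\infty)$, with a density $f$ that is positive and continuous in the interior. Write $\theta(q)=F^{-1}(q)$.

An *order* $\sigma=(c_1,\dots,c_m)$ lists the capacities **from the cheapest class to the most expensive**. This reverses the numbering in [5]. The order is *ascending* if $c_1\le\dots\le c_m$ and *descending* if $c_1\ge\dots\ge c_m$.

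### 3.2 Congestion Functions

Our main results concern *power-law congestion*,
$$K(Q,C)=K_0+Q^d\,h(C),\qquad K_0\ge0,\quad d>0,$$
where $h$ is positive, continuous and strictly decreasing. We assume $V>K_0\underline\theta$, so that some users are worth serving.

This family includes utilization $Q/C$. It also includes $Q^d/C^e$ for $e>0$, which in the terminology of [5] prefers partitioning when $e<d$ and multiplexing when $e>d$. Unlike [5], we do not require $Q\le C$ for this family. For utilization, that constraint is slack at the optimum once $V$ is small enough.

In Sec. 5 we use the M/G/1 latency of [5],
$$K_{\sf glat}(Q,C)=\frac{1-\nu}{C}+\frac{\nu}{C-Q},\qquad \nu=\frac{1+\delta^2}{2},$$
which is infinite for $Q\ge C$. Here $\delta^2$ is the squared coefficient of variation of service time. In both cases we write $k=\partial K/\partial Q$.

### 3.3 Equilibrium, Social Welfare and Provider Profit

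Welfare is total utility before payments, and profit is total payment. To treat them together, put
$$\varphi(q)=\begin{cases}\theta(q)&\text{for welfare},\\ \theta(q)+q\,\theta'(q)&\text{for profit},\end{cases}\qquad w(q)=\int_0^q\varphi .$$
For profit, $\varphi=\theta+F/f$ is the usual virtual type, and $w(q)=q\,\theta(q)$.

We assume throughout that $F$ is *regular*: $\varphi$ is continuous on $[0,1]$ and has a positive continuous derivative on $(0,1)$. For welfare this is automatic.

A *design* consists of an order and cutoffs $0=q_0\le q_1\le\dots\le q_m\le1$. Class $i$ serves the quantiles in $[q_{i-1},q_i]$. Let
$$Q_i=q_i-q_{i-1},\qquad W_i=w(q_i)-w(q_{i-1}),\qquad K_i=K(Q_i,c_i).$$
The value of the design is
$$J=Vq_m-\sum_{i=1}^mK_iW_i.\tag{1}$$
Let $J^*(\sigma)$ be the maximum of $J$ over the cutoffs. An order is *optimal* if it maximizes $J^*$.

**Lemma 3.1.**

1. *For either kind of congestion, an equilibrium whose prices are nondecreasing along $\sigma$ has objective value at most $J^*(\sigma)$. Every design that maximizes $J$ over orders and cutoffs is an equilibrium, at suitable prices, with objective value $J$.*
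2. *For power-law congestion and any order $\sigma$, every design attaining $J^*(\sigma)$ uses all classes. It is an equilibrium with objective value $J^*(\sigma)$ at prices $0<p_1<\dots<p_m<V$.*

The price inequalities in part 2 are strict. So every order contains a local optimum: no equilibrium at nearby prices does better.

### 3.4 Numerical Study

Take $K=Q/C$, uniform types on $[0,1]$, $V=1$ and two classes. The best profit for a given order is $\max_q(q-\chi q^3)$, which is proportional to $\chi^{-1/2}$, where
$$\chi=\min_{0\le x\le1}\Big(\frac{x^3}{c_1}+\frac{(1-x)^2(1+x)}{c_2}\Big).$$
A single class of capacity one has $\chi=1$.

| Cheap class | Expensive class | $\chi$ | Profit gain over one class |
|---|---|---|---|
| $0.7$ | $0.3$ | $0.9643$ | $1.8\%$ |
| $0.3$ | $0.7$ | $0.9287$ | $3.8\%$ |

**Observations:** The first row is the arrangement used in [5]. Reversing it roughly doubles the gain from PMP. All loads are below capacity in both rows.

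## 4 Power-Law Congestion

Define the *ordering index*
$$\Psi(q)=\frac{\varphi(q)^{(d+2)/(d+1)}}{\varphi'(q)},\qquad 0<q<1.$$
For welfare, $\Psi=\theta^{(d+2)/(d+1)}f(\theta)$. The index does not involve $V$, $K_0$, $h$ or the capacities.

### 4.1 Monotone Index

**Theorem 4.1.** *Assume power-law congestion, with any capacities and any $V$.*

1. *Suppose $\Psi$ is nondecreasing. Interchanging two adjacent classes so that the larger becomes the more expensive never decreases $J^*$. Hence the ascending order is best and the descending order is worst.*
2. *Suppose $\Psi$ is nonincreasing. Then the opposite interchange never decreases $J^*$. Hence the descending order is best and the ascending order is worst.*

*If $\Psi$ is strictly monotone, these interchanges strictly increase $J^*$ whenever the two capacities differ. If $\Psi$ is constant, all orders have the same value.*

**Example 1.** Let $F(\theta)=\theta^\alpha$ on $[0,1]$, with $\alpha>0$. For both objectives, $\varphi$ is a multiple of $q^{1/\alpha}$, so $\Psi$ is a multiple of a positive power of $q$. The ascending order is therefore the unique best order, for every $d$. For welfare, the same holds for every nondecreasing density.

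**Example 2.** Let $d=1$ and $f(\theta)\propto\theta^{-\alpha-1}$ on $[1,\bar\theta]$, with $\alpha>0$. For welfare, $\Psi\propto\theta^{1/2-\alpha}$.

For profit, $\Psi$ increases exactly where $z=\varphi^{-1/2}$ is convex in $q$. The variable $u=\theta^{-\alpha}$ is affine in $q$, and
$$z\propto u^{(\alpha+1)/(2\alpha)}\big(1+(\alpha-1)u\big)^{-1/2}.$$
Put $x=\frac{(\alpha-1)u}{1+(\alpha-1)u}$ and $y=uz_u/z=\frac{\alpha+1}{2\alpha}-\frac x2$. Then
$$u^2z_{uu}/z=y(y-1)-x(1-x)/2.$$
For $\alpha<1$ we have $x<0$ and $y>1$, so this is positive. For $\alpha>1$ we have $x,y\in(0,1)$, so it is negative. For $\alpha=1$ it vanishes. The best orders are as follows.

| | $\alpha<\frac12$ | $\alpha=\frac12$ | $\frac12<\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|---|---|
| Welfare | ascending | all tie | descending | descending | descending |
| Profit | ascending | ascending | ascending | all tie | descending |

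For $\frac12<\alpha<1$, the best order for each objective is the worst order for the other.

### 4.2 General Index

**Definition 4.2** (*Zigzag*). Let $s=(s_1,\dots,s_r)$ be an alternating sequence of signs. A sequence or function *has the zigzag $s$* if it takes values $v_0,\dots,v_r$, at increasing positions, such that $s_j(v_j-v_{j-1})>0$ for all $j$.

For example, $(+)$ is a rise, $(+,-)$ is a peak and $(-,+)$ is a valley. Our main result identifies the zigzags that optimal orders can have.

**Theorem 4.3.** *Assume power-law congestion.*

1. *Suppose $\Psi$ is constant on no interval. For any number of classes, any capacities and any $V$, every zigzag of an optimal order is a zigzag of $\Psi$.*
2. *Suppose $\Psi$ is continuously differentiable. For every zigzag of $\Psi$, there are $m$, distinct capacities and $V$ such that every optimal order has that zigzag.*

Part 1 does not require the classes to be small. A single class may span several turning points of $\Psi$.

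**Corollary 4.4.** *Assume power-law congestion.*

1. *If $\Psi$ strictly increases and then strictly decreases, every optimal order is pyramidal: $c_1\le\dots\le c_j\ge\dots\ge c_m$ for some $j$. This leaves at most $2^{m-1}$ candidate orders.*
2. *Let $\Psi$ be continuously differentiable. The ascending order is optimal for all $m$, capacities and $V$ if and only if $\Psi$ is nondecreasing. The descending order is always optimal if and only if $\Psi$ is nonincreasing. All orders always tie if and only if $\Psi$ is constant.*

*Proof.* In part 1, $\Psi$ has no valley, so no optimal order has one. Part 2 combines Theorem 4.1 with Theorem 4.3(2) for $r=1$. ∎

**Example 3.** For truncated exponential, gamma, Weibull and lognormal densities, the welfare index is strictly log-concave as a function of $\log\theta$. It is therefore strictly monotone or has a single peak. So every welfare-optimal order is pyramidal, for every $d$.

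**Ramification:** In [5], the viability of PMP turns on whether congestion prefers partitioning or multiplexing. Within the power-law family, that distinction plays no part in the shape of the best order. Only the exponent $d$, the user distribution and the objective enter the criterion.

## 5 Latency-Sensitive Services

For latency, the answer can be independent of the user distribution. Whether it is depends on the variability of service times.

**Theorem 5.1.** *Let $K=K_{\sf glat}$, and take either objective.*

1. *Suppose $\delta^2\le1$. For every regular $F$, all capacities and every $V$, each optimal equilibrium has the following form. No unused class is larger than a used class, and among used classes a strictly larger class has a strictly higher price.*
2. *Suppose $\delta^2>1$. For any two capacities $C>C'$ with $C+C'=1$, there are a regular $F$ and a value $V$ for which every optimal equilibrium uses both classes and charges strictly more for the smaller one.*

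## 6 Conclusion and Discussion

With unequal classes, PMP involves a discrete choice that local price adjustment cannot make. For power-law congestion, a monotone index determines the best order completely. An index that is constant on no interval limits how the best order can rise and fall, and for smooth indices this limit is exact.

Several cases remain open. For a non-monotone index, we determine the possible shapes but not the best order among those shapes. Our results do not cover a binding cap $Q\le C$ in the power-law family, the loss and outage functions of [5], or competing providers.

## Appendix

### A.1 Proof for Lemma 3.1

**Step 1: From equilibria to designs.** Utilities are linear and decreasing in $\theta$, so the participants form an initial interval of quantiles. Of two used classes, the more expensive is less congested and holds higher types. Used classes with equal prices have equal congestion, and their users can be reassigned to intervals without changing any payoff.

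An equilibrium thus gives a design, with empty intervals for unused classes. Its welfare is (1).

For profit, number only the used classes and put $K_{m+1}=0$. Indifference at the cutoffs and participation at the top give $p_i\le p_i^*$, where
$$p_i^*=V-\sum_{j\ge i}\theta(q_j)(K_j-K_{j+1}).\tag{2}$$
Summation by parts gives $\sum_ip_i^*Q_i=J$. So profit is at most $J$.

**Step 2: From designs to equilibria.** Maximizers of $J$ exist by compactness. For latency, note that $J\to-\infty$ as any $Q_i$ approaches $c_i$.

Suppose a design maximizes $J$ for its order, and its used classes satisfy $K_1\ge\dots\ge K_m$. Price them by (2), and price unused classes at $V$. Then every user is in a best option.

It remains to check that the prices are positive. Reducing $Q_1$ while keeping the other volumes fixed cannot increase $J$, so
$$V-\sum_j\varphi(q_j)(K_j-K_{j+1})\ge k_1W_1>0.$$
Since $\theta\le\varphi$, we obtain $p_1^*>0$.

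In a maximizer over all orders, the used classes do satisfy $K_1\ge\dots\ge K_m$. Otherwise we could interchange two consecutive used classes while keeping their volumes. This gives the lower congestion to the higher values of $\varphi$ and increases $J$. Part 1 follows.

**Step 3: Power-law congestion.** Fix an order and a maximizer. Some class is used, because $V>K_0\varphi(0)$. If some class is empty, then an empty class is adjacent to a used one. Moving a mass $\varepsilon$ into it costs $O(\varepsilon^{1+d})$ and saves at least a positive multiple of $\varepsilon$. Hence all classes are used.

For either kind of congestion, the first-order condition at a cutoff between two used classes is
$$\varphi(q_i)(K_i-K_{i+1})+k_iW_i-k_{i+1}W_{i+1}=0.\tag{3}$$
With $G_i=Q_i^dh(c_i)$ and $\bar\varphi_i=W_i/Q_i$, this becomes
$$G_i\big(\varphi(q_i)+d\bar\varphi_i\big)=G_{i+1}\big(\varphi(q_i)+d\bar\varphi_{i+1}\big).\tag{4}$$
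Since $\bar\varphi_i<\bar\varphi_{i+1}$, we obtain
$$G_i>G_{i+1},\qquad G_i\bar\varphi_i<G_{i+1}\bar\varphi_{i+1}.\tag{5}$$
So $K_1>\dots>K_m$, and Step 2 gives part 2. ∎

### A.2 An Overview of Comparison Arcs

Secs. A.2–A.5 assume power-law congestion. Put
$$z=\varphi^{-1/(d+1)},\qquad \Lambda(a,b)=(b-a)^d\big(w(b)-w(a)\big).$$
Then
$$J=Vq_m-K_0w(q_m)-\sum_ih(c_i)\,\Lambda(q_{i-1},q_i).\tag{6}$$
Also $z'=-1/((d+1)\Psi)$. Thus $z'$ and $\Psi$ have the same zigzags, and $z$ is convex exactly where $\Psi$ is nondecreasing.

For $0\le a<t<b\le1$, there is a unique line $\ell(q)=\beta(q-\rho)$, with $\beta<0$ and $\rho>b$, such that
$$\int_a^t\ell^{-d-1}=\int_a^t\varphi,\qquad \int_t^b\ell^{-d-1}=\int_t^b\varphi.\tag{7}$$
To see this, consider the ratio of the integrals of $(\rho-q)^{-d-1}$ over $[t,b]$ and $[a,t]$. As $\rho$ runs over $(b,\infty)$, it decreases strictly and continuously from $\infty$ to $(b-t)/(t-a)$. The corresponding ratio for $\varphi$ exceeds $(b-t)/(t-a)$. This determines $\rho$, and then $\beta$. Both depend continuously on $(a,t,b)$.

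We call
$$w_{atb}(q)=w(a)+\int_a^q\ell^{-d-1},\qquad q<\rho,$$
the *arc* through $a,t,b$, and we call $\beta(a,t,b)=\beta$ its *slope*. The arc agrees with $w$ at $a$, $t$ and $b$.

**Lemma A.1.**

1. *The function $z-\ell$ vanishes somewhere in $(a,t)$ and somewhere in $(t,b)$. Hence $\beta(a,t,b)=z'(\eta)$ for some $\eta\in(a,b)$.*
2. *Suppose two arcs agree at $u<v$. If their slopes are equal, they coincide. Otherwise the arc with the greater slope is strictly higher on $(u,v)$, and strictly lower outside $[u,v]$ wherever both are defined.*
3. *For $n_1<n_2<n_3<n_4$, label arcs and slopes by the indices of their points. The following five numbers have the same sign:*
$$\beta_{124}-\beta_{123},\quad w(n_3)-w_{124}(n_3),\quad \beta_{134}-\beta_{124},\quad w_{134}(n_2)-w(n_2),\quad \beta_{234}-\beta_{134}.$$

*Proof.* Part 1 follows from (7) and Rolle's theorem.

In part 2, the functions $\ell^{-d-1}$ of the two arcs have equal integrals over $[u,v]$. So the two lines coincide or cross inside $(u,v)$. The line with the greater slope is smaller before the crossing and larger after it. Integrating from $u$ and from $v$ gives the claim.

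For part 3, apply part 2 three times. Compare arcs $123$ and $124$ at $n_3$, arcs $124$ and $134$ at $n_3$ and at $n_2$, and arcs $134$ and $234$ at $n_2$. ∎

### A.3 Exchanging Two Classes

**Lemma A.2.** *In a design attaining $J^*(\sigma)$, let two adjacent classes of unequal capacity occupy $[a,t]$ and $[t,b]$. Let $I$ be the interior of the interval of the class with the larger capacity. Let $\sigma'$ be the order with these two classes interchanged.*

*If $w\le w_{atb}$ on $I$, then $J^*(\sigma')\ge J^*(\sigma)$. If $w<w_{atb}$ on $I$, then $J^*(\sigma')>J^*(\sigma)$.*

*Proof.* We change only the cutoff $t$. By (6), only the two terms $h\Lambda$ of these classes are affected.

**Case 1: the larger class does not have the strictly larger $\Lambda$.** Since $h$ is decreasing, interchanging the capacities at the same cutoffs does not decrease $J$. If $J^*(\sigma')=J^*(\sigma)$, these cutoffs are optimal for both orders. Then (4) holds both for the ratio of the two values of $h$ and for its reciprocal, which is impossible. So $J^*(\sigma')>J^*(\sigma)$.

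**Case 2: the larger class has the strictly larger $\Lambda$.** Define $\tilde\Lambda$ as $\Lambda$ with $w_{atb}$ in place of $w$. Integration gives
$$\tilde\Lambda(u,v)=\frac{(1-x)^d(x^{-d}-1)}{d\,|\beta|^{d+1}},\qquad x=\frac{\rho-v}{\rho-u}.$$
Thus $\tilde\Lambda(u,v)$ depends only on the ratio $x$. Define the reflected cutoff $t'\in(a,b)$ by
$$(\rho-t)(\rho-t')=(\rho-a)(\rho-b).$$
This interchanges the ratios of the two subintervals, so
$$\tilde\Lambda(a,t')=\Lambda(t,b),\qquad \tilde\Lambda(t',b)=\Lambda(a,t).\tag{8}$$
The function $\tilde\Lambda(a,\cdot)$ is strictly increasing and equals $\Lambda(a,t)$ at $t$. The hypothesis of this case therefore gives $t'\in I$.

If $w(t')=w_{atb}(t')$, use the order $\sigma'$ with cutoff $t'$. By (8), each class keeps its old value of $\Lambda$, and $J$ is unchanged.

Suppose instead that $w(t')<w_{atb}(t')$. Put $A=\Lambda(t,b)$ and $W=w(b)-w(a)$. Then $\Lambda(a,t')<A<\Lambda(a,b)$, so $\Lambda(a,t'')=A$ for some $t''\in(t',b)$. Define
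$$y(x)=\frac{A}{(x-a)^d},\qquad M(x)=(b-x)^d\big(W-y(x)\big).$$
By (8), $M(t')=\Lambda(a,t)$. By the choice of $t''$, $M(t'')=\Lambda(t'',b)$. Moreover,
$$M'(x)=d\,(b-x)^d\left[\frac{y(x)}{x-a}-\frac{W-y(x)}{b-x}\right].$$
At $x=t'$, the two fractions are the means of the strictly increasing function $\ell^{-d-1}$ over $[a,t']$ and $[t',b]$. So the bracket is negative there. As $x$ increases, the first fraction decreases and the second increases.

Hence $\Lambda(t'',b)<\Lambda(a,t)$. Under $\sigma'$ with cutoff $t''$, one class keeps its value of $\Lambda$ and the other has a strictly smaller one. So $J$ strictly increases. ∎

### A.4 Proof for Theorem 4.1

Take adjacent classes as in Lemma A.2. Let $x_1\in(a,t)$ and $x_2\in(t,b)$ be zeros of $z-\ell$. Put $E=w-w_{atb}$. Then $E$ vanishes at $a,t,b$, and $E'$ has the opposite sign to $z-\ell$.

If $z$ is convex on $(a,b)$, then $E'\le0$ on $(a,x_1)$ and $E'\ge0$ on $(x_1,t)$. So $E\le0$ on $(a,t)$. Lemma A.2 then applies when the cheaper class is the larger.

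If $z$ is concave on $(a,b)$, then $E'\le0$ on $(t,x_2)$ and $E'\ge0$ on $(x_2,b)$. So $E\le0$ on $(t,b)$. Lemma A.2 then applies when the more expensive class is the larger.

Strict convexity or concavity makes these inequalities strict. Note that we used monotonicity of $\Psi$ only on $(a,b)$.

Finally, interchanges that move the larger class upward lead from the descending order to any order, and from any order to the ascending one. This identifies the best and worst orders in both parts. A constant $\Psi$ satisfies both hypotheses, so all orders tie. ∎

### A.5 Proof for Theorem 4.3

We use the following fact about a finite sequence $(v_i)$.

**(Z)** *The sequence has the zigzag $s$ if and only if there are indices $i_1<\dots<i_r$ with $s_j(v_{i_j+1}-v_{i_j})>0$ for all $j$.*

In one direction, each rise or fall contains a single step of the same sign. In the other, take $v_{i_1}$ and $v_{i_r+1}$ as the end values. For $1\le j<r$, take a maximizer of $s_jv_i$ over $i_j<i\le i_{j+1}$.

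For nodes $n_0<\dots<n_N$ in $[0,1]$, write
$$\beta_i=\beta(n_i,n_{i+1},n_{i+2}),\qquad \Delta_i=\beta_{i+1}-\beta_i.$$

**Lemma A.3.** *Suppose $z$ is affine on no interval, and let $s$ be alternating. If $s_j\Delta_{i_j}\ge0$ for some $i_1<\dots<i_r$, then $z'$ has the zigzag $s$.*

*Proof.* **Step 1: Inserting a node.** Insert a new node $X\in(n_0,n_N)$, and mark the new slopes and differences with primes. Then
$$\beta_i=(1-\lambda_i)\beta_i'+\lambda_i\beta_{i+1}',\tag{9}$$
where

- $\lambda_i=1$ if $X<n_i$;
- $\lambda_i=0$ if $X>n_{i+2}$;
- $\lambda_i\in(0,1)$ otherwise.

The last case follows from Lemma A.1(3): either $\beta_{124}$ and $\beta_{134}$ lie strictly between $\beta_{123}$ and $\beta_{234}$, or all four are equal. Subtracting consecutive instances of (9) gives
$$\Delta_i=(1-\lambda_i)\Delta_i'+\lambda_{i+1}\Delta_{i+1}'.\tag{10}$$
The coefficients are nonnegative and not both zero. Both are positive when $n_i<X<n_{i+3}$.

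**Step 2: Making the inequalities strict.** For each $j$, call $i_j$ or $i_j+1$ a *candidate* if its coefficient in (10), for $i=i_j$, is positive. If some candidate has $s_j\Delta'>0$, choose it. Otherwise all candidates have $\Delta'=0$, and we choose the smallest.

The chosen indices are nondecreasing in $j$. Suppose $j$ and $j+1$ choose the same index, which must be $i_j+1=i_{j+1}$. As their signs are opposite, $\Delta'=0$ there. Then $i_j+1$ is the smallest candidate for $j$, which forces $X<n_{i_j}$. But then $i_{j+1}$ is not a candidate for $j+1$, a contradiction.

So insertion preserves the hypothesis of the lemma, and strict inequalities stay strict.

If $\Delta_{i_j}=0$, its four nodes lie on one arc. Since $z$ is not affine on their span, we can insert $X$ in that span at a point where $w$ differs from the arc. The two new differences in (10) cannot both vanish, because all five points would then lie on that arc. Thus the $j$-th inequality becomes strict. After at most $r$ insertions, all are strict.

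**Step 3: Refining.** By continuity of slopes, we may move the two end nodes slightly into $(0,1)$ and keep the strict inequalities. By (Z), the sequence $(\beta_i)$ has the zigzag $s$. Let $\varepsilon>0$ be the size of its smallest step.

Further insertions preserve such a zigzag with steps at least $\varepsilon$. Indeed, using (9), replace each high value $\beta_i$ of the zigzag by the larger of $\beta'_i,\beta'_{i+1}$, and each low value by the smaller. The new indices are nondecreasing, and consecutive ones differ because their values differ.

Insert nodes until $z'$ varies by less than $\varepsilon$ between any two consecutive nodes. This is possible by uniform continuity. Let the zigzag now have indices $l_0<\dots<l_r$. By Lemma A.1(1), there are $\eta_j\in(n_{l_j},n_{l_j+2})$ with $z'(\eta_j)=\beta_{l_j}$.

If $\eta_j\le\eta_{j-1}$, both points lie in $(n_{l_j},n_{l_j+1})$. This is impossible, since their values of $z'$ differ by at least $\varepsilon$. So $\eta_0<\dots<\eta_r$, and $z'$ has the zigzag $s$. ∎

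**Proof of part 1.** Take an optimal design whose order has the zigzag $s$. By (Z), there are $i_1<\dots<i_r$ with $s_j(c_{i_j+1}-c_{i_j})>0$. Call classes $i_j$ and $i_j+1$ the $j$-th *pair*, and let $w_j$ be the arc through its three cutoffs.

No interchange increases $J^*$. By Lemma A.2, the larger class of each pair therefore contains an interior point $X_j$ with
$$w(X_j)\ge w_j(X_j).\tag{11}$$

Only consecutive pairs can share a class. Since the signs alternate, a shared class is either the smaller in both pairs or the larger in both.

Suppose it is the larger in both. The arcs $w_j$ and $w_{j+1}$ agree at its two endpoints. By Lemma A.1(2), one of them is at least the other throughout the class. The point chosen for the higher arc then satisfies (11) for both, so we may take $X_j=X_{j+1}$.

Now take as nodes all the cutoffs and all the points $X_j$. The three cutoffs $a<t<b$ of the $j$-th pair, together with $X_j$, are four consecutive nodes. The first nodes of these quadruples increase strictly with $j$. Let $\Delta$ be the difference belonging to the $j$-th quadruple.

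- If $s_j=+$, the quadruple is $(a,t,X_j,b)$. By (11) and Lemma A.1(3), $\Delta\ge0$.
- If $s_j=-$, the quadruple is $(a,X_j,t,b)$. By the same two facts, $\Delta\le0$.

Since $\Psi$ is constant on no interval, $z$ is affine on no interval. Lemma A.3 shows that $z'$, and hence $\Psi$, has the zigzag $s$.

**Proof of part 2.** Since $\Psi$ is continuously differentiable and has the zigzag $s$, there are disjoint open intervals $I_1<\dots<I_r$ with $s_j\Psi'>0$ on $I_j$. Let $\varepsilon$ be one third of the length of the shortest.

Choose $m$ distinct capacities so close to $1/m$ that their values of $h$ are within a factor of two. Choose
$$V>\varphi(1)\big(K_0+(1+d)\max_ih(c_i)\big).$$
Then $\partial J/\partial q_m>0$, so every optimal design has $q_m=1$.

Suppose some class $i$ of an optimal design has $Q_i\ge\varepsilon$. Then $\bar\varphi_i\ge w(\varepsilon)$. By (5), every class $l$ satisfies $G_l\ge G_i\,w(\varepsilon)/\varphi(1)$. Hence
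$$Q_l\ge\varepsilon\left(\frac{w(\varepsilon)}{2\varphi(1)}\right)^{1/d}\quad\text{for all }l.$$
For large $m$, this contradicts $\sum_lQ_l=1$.

So for large $m$, all volumes are below $\varepsilon$, and each $I_j$ contains two adjacent classes. By the argument of Sec. A.4 on $I_j$, their capacities must change in the direction $s_j$. By (Z), the order has the zigzag $s$. ∎

### A.6 Proof for Theorem 5.1

**Part 1.** Here $\nu\le1$. A class of capacity $C$ has congestion $\kappa\ge1/C$ at volume
$$D(C,\kappa)=C-\frac{\nu}{\kappa-(1-\nu)/C}.$$
The derivative $\partial D/\partial\kappa=\nu\,(\kappa-(1-\nu)/C)^{-2}$ is nonincreasing in $C$. Hence, for $C>C'$ and $\kappa\ge1/C'$:

- the difference $D(C,\kappa)-D(C',\kappa)$ is positive and nonincreasing in $\kappa$;
- at equal congestion, the larger class has the weakly larger $k$.

By Lemma 3.1, an optimal equilibrium gives a design that maximizes $J$. If an unused class were larger than a used one, moving the users into it would increase $J$. By Sec. A.1, congestion is nonincreasing along the used classes.

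Consider two consecutive used classes with capacities $C>C'$ and congestions $\kappa$ and $\kappa'$, respectively. We show that $\kappa<\kappa'$.

Suppose $\kappa>\kappa'$. Then the smaller class holds the higher types. Place the larger class above it instead, with volume $D(C,\kappa')>D(C',\kappa')$. The smaller class receives the remaining volume, and
$$0<D(C,\kappa)+D(C',\kappa')-D(C,\kappa')\le D(C',\kappa).$$
No user's congestion increases, and a positive mass of users moves from $\kappa$ to $\kappa'$. So $J$ increases, a contradiction.

Suppose $\kappa=\kappa'$. We may place the larger class above the smaller without changing $J$. It then has more users, higher values of $\varphi$ and a weakly larger $k$. So its $kW$ is strictly larger, contradicting (3).

Thus larger used classes are strictly less congested, and hence strictly more expensive.

**Part 2.** Here $\nu>1$. Fix $N\in(C,1)$, and let $\varphi_0$ be the indicator of $[N,1]$. Put
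$$g(q)=\frac{1-\nu}{C}+\frac{\nu}{1-q},\qquad M=\max_{N\le q<1}\big(Vq-(q-N)g(q)\big).$$
Choose $V>g(N)$. Then $M>VN$, and the maximum is attained at some $q^*\in(N,1)$.

Let $\varphi\ge\varphi_0$. Consider an equilibrium of total volume $q$ in which at most one class is used, or the larger class is at least as expensive.

If $q\le N$, its value is at most $VN$. If $q>N$, both classes are used, and the larger is weakly less congested. Its spare capacity is at most $1-q$, so every user has congestion at least $g(q)$. In either case the value is at most $M$.

Now give the quantiles $[0,C-\varepsilon]$ to the larger class and $[C-\varepsilon,q^*]$ to the smaller, where $0<\varepsilon<\min(C,1-q^*)$. With $\varphi_0$ in place of $\varphi$, this design has value
$$Vq^*-(q^*-N)\left(\frac{1-\nu}{C'}+\frac{\nu}{1-q^*-\varepsilon}\right).$$
Since $(1-\nu)/C'<(1-\nu)/C$, this exceeds $M$ for small $\varepsilon$.

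Fix such an $\varepsilon$. Choose a smooth $\varphi\ge\varphi_0$ with $\varphi'>0$, close enough to $\varphi_0$ in $L^1$ that the design still has value above $M$. This $\varphi$ comes from a regular distribution: take $\theta=\varphi$ for welfare, and $\theta(q)=w(q)/q$ for profit.

By Lemma 3.1, the optimal value exceeds $M$. Every optimal equilibrium therefore uses both classes and charges strictly more for the smaller one. ∎
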